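# MINIMAL CHANGE FORCES CONCEPTS INTO ORTHOGONAL SUBSPACES

Claude

*Autonomous unpublished manuscript*

$$
\begin{array}{ccc}
T_2x & \xrightarrow{\ \text{add mustache}\ } & T_1T_2x\\[2pt]
{\scriptstyle\text{add glasses}}\ \big\uparrow & & \big\uparrow\ {\scriptstyle\text{add glasses}}\\[2pt]
x & \xrightarrow{\ \text{add mustache}\ } & T_1x
\end{array}
$$

Figure 1: Four images generated from the same noise. A nonlinear generator can place them almost anywhere. Under our assumptions, if every label change moves images as little as possible on average, they form a rectangle for every $x$.

## ABSTRACT

An attribute edit should alter an image no more than necessary, and edits of different attributes should combine freely. We show that these two demands determine the geometry of the generator. We consider an invertible real-analytic generator whose concepts have arbitrary dimensions and are switched by binary labels, each switch having a nonresonant fixed point. An edit is called minimal if it is an optimal transport map. We prove that all edits are minimal if and only if the labels act on mutually orthogonal linear subspaces of the data space, each by the gradient of a convex function. When there is no unlabelled latent block and the fixed points are attracting or repelling, minimality of the single-label edits already suffices. It follows that the concept dimensions, the edits and all $2^n$ label-conditional distributions are identifiable from $\lceil\log_2(n+1)\rceil+1$ label combinations, which is optimal. Minimizing only the dimension of each concept, in contrast, does not identify the concepts.

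## 1 INTRODUCTION

A person asked to imagine a familiar face with a mustache changes the mustache and keeps everything else. The same person can add glasses before or afterwards and arrive at the same picture. The first ability is called minimal change and the second compositionality. Generative models are designed to have both, but it is not known which models can.

*Learning Identifiable Concepts for Compositional Image Generation* (Anonymous; henceforth LIC) makes minimal change the organizing principle of a generator. Each binary label switches one block of latent variables, and the influence of every block is required to be as small as possible. The concepts in that method are vectors whose dimensions are learned. Its identifiability theorem, however, concerns scalar concepts and makes no use of the principle. It also needs, for every label, two observed combinations that differ in that label alone. So the question behind the method is left open: what does minimal change imply, and can it identify a multi-dimensional concept from a binary label?

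In this paper, we answer this question for invertible generators, measuring the influence of a label by the mean squared distance through which it moves an image. The principle then constrains finitely many maps. We show that these constraints are rigid. The generator must be additive across concepts, and each label must read and write its own linear subspace of the data space. Structure of this kind is the starting assumption of several theories of compositional generation. Here it is a conclusion.

Our contributions are the following:

- (i) We characterize the models that obey the minimal change principle (Theorem 1). The concepts and the unlabelled block may have any dimensions.
- (ii) We prove rigidity from single-label edits alone when there is no unlabelled block (Theorem 2). No composition of edits is assumed to be optimal.
- (iii) We determine exactly which sets of label combinations identify such models: no label may be constant, and no two labels may be perfectly correlated (Theorem 3).
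- (iv) We show that dimension minimization alone cannot identify vector-valued concepts, and we give a sampler for unseen combinations whose error grows linearly in the number of active labels (Propositions 1 and 2).

## 2 RELATED WORK

**Identifiable Concepts and Compositional Generation** Kong et al. (2022) identify $k$ changing scalar latents from $2k+1$ domains. Zheng et al. (2025) identify concepts from sufficiently diverse classes. Rajendran et al. (2024) assume that concepts are linear in a latent space and use a number of environments linear in the number of concepts. Logarithmically many environments suffice under linear mixing (Lee et al., 2026), and the underlying counting argument goes back to Eberhardt et al. (2005). Guarantees for unseen combinations have been obtained by assuming an additive decoder (Lachapelle et al., 2023) or conditionals that factorize in suitable coordinates (Bradley et al., 2025). The closest result in spirit is due to Uselis et al. (2026). They derive linear and orthogonal structure for the embeddings of a finite concept grid from the stability of linear classifiers. We study nonlinear edits of continuous distributions and assume no linear readout.

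**Optimal Transport for Editing** Transport maps have been used for attribute editing (Doubinsky et al., 2023) and to define or identify counterfactuals (De Lara et al., 2024; Ribeiro et al., 2025). From this work we take the idea that uniqueness in Brenier's theorem identifies an edit. The step from known edits to latent variables follows Ahuja et al. (2022). Optimal maps are rarely closed under composition (De Lara & Ganassali, 2025). Families that compose consistently are called compatible. Their Jacobians commute, and coordinatewise maps and direct sums are standard examples (Boissard et al., 2015; Panaretos & Zemel, 2020; Jiang et al., 2023). Theorem 1 is a converse to the direct-sum construction for edits of separate concepts. Theorem 2 does not assume compatibility.

## 3 COMPOSITIONAL GENERATION UNDER MINIMAL CHANGE

We define the model and the principle in Section 3.1 and examine dimension minimization in Section 3.2. Section 3.3 contains the rigidity theorems, Section 3.4 the identifiability guarantee, and Section 3.5 the sampler.

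### 3.1 IMAGE GENERATION PROCESS AND MINIMAL EDITS

We use the generation process of LIC. For a label vector $a\in\{0,1\}^n$,

$$
x=g(z_1,\dots,z_n,z_c),\qquad z_i=f_{i,a_i}(\epsilon_i). \tag{1}
$$

Here $z_i\in\mathbb R^{d_i}$ is the $i$-th concept, and $z_c\in\mathbb R^{d_c}$ is the unlabelled block, which is absent if $d_c=0$. The variables $\epsilon_1,\dots,\epsilon_n,z_c$ are independent, and their laws do not depend on $a$. We write $d=d_1+\dots+d_n+d_c$ and $M=g(\mathbb R^d)$, and we let $p_a$ be the law of $x$. The observation $x$ may be an image or a fixed feature vector of one.

To edit an image, one recovers its noise and generates again with another label. Put $\tau_i=f_{i,1}\circ f_{i,0}^{-1}$, and let $\tau_i$ act on $\mathbb R^d$ through the $i$-th block. The edits and their displacements are

$$
T_i=g\circ\tau_i\circ g^{-1},\qquad \Delta_i(x)=T_ix-x,\qquad T_{a\to b}=\prod_{i=1}^nT_i^{\,b_i-a_i}. \tag{2}
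$$

The maps $T_i$ commute, and $T_{a\to b}$ carries $p_a$ to $p_b$. Any procedure that turns $p_a$ into $p_b$ has mean squared displacement at least

$$
W_2^2(p_a,p_b)=\min\{\mathbb E|X-Y|^2:\ X\sim p_a,\ Y\sim p_b\}.
$$

**Definition 1** (Minimal change). The edit $T_{a\to b}$ is *minimal* if $\mathbb E_{p_a}|T_{a\to b}x-x|^2=W_2^2(p_a,p_b)$. A model is *$k$-minimal* if this holds whenever $a$ and $b$ differ in at most $k$ entries. It is *minimal* if this holds for all $a,b$.

### 3.2 COUNTING DIMENSIONS IS NOT ENOUGH

LIC implements the principle by penalizing the dimensions $d_i$. The following result, proved in Appendix E, shows that no penalty on dimensions can by itself disentangle vector-valued concepts.

**Proposition 1** (Entanglement at equal dimensions). *In Eq. (1), let $g$ be a real-analytic embedding, let the $f_{i,a_i}$ be real-analytic diffeomorphisms of $\mathbb R^{d_i}$, and let the noise densities be positive and analytic. Suppose that every label changes the law of its concept, and that $n\ge2$, $d_1\ge2$ and $d\ge n+2$. Then there is an analytic diffeomorphism $h$ of $\mathbb R^d$ with two properties. Replacing $g$ by $g\circ h^{-1}$ changes none of the $2^n$ distributions $p_a$, and the new first concept $h_1(z)$ depends on $z_2$.*

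### 3.3 RIGIDITY OF MINIMAL MODELS

We now state the main result. Its proof is in Appendix B.

**Theorem 1** (Minimal change forces orthogonal subspaces). *Let the process in Eq. (1) satisfy:*

- *A1 (Density): Each of $\epsilon_1,\dots,\epsilon_n,z_c$ has a density that is positive on some nonempty open set. Every $p_a$ has a finite second moment.*
- *A2 (Analytic diffeomorphism): The maps $f_{i,0},f_{i,1}$ are real-analytic diffeomorphisms of $\mathbb R^{d_i}$, and $g$ is a real-analytic diffeomorphism onto an open set $M\subseteq\mathbb R^d$.*
- *A3 (Rest point): Each $\tau_i$ has a fixed point $z_i^*$ such that no product of one or more eigenvalues of $D\tau_i(z_i^*)$, with repetitions allowed, equals $1$.*

*If the model is 2-minimal, then the following hold.*

*(i) The generator is additive with orthogonal terms:*

$$
g(z)=g_c(z_c)+\sum_{i=1}^n g_i(z_i,z_c),\qquad \langle g_i(z_i,z_c),g_j(z_j,z_c)\rangle=0\quad(i\ne j). \tag{3}
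$$

*(ii) If $M=\mathbb R^d$, there are mutually orthogonal linear subspaces $V_1,\dots,V_n$, with orthogonal projections $P_i$, such that*

$$
T_ix=t_i(P_ix)+(x-P_ix). \tag{4}
$$

*Here $V_i$ is the span of the values of $\Delta_i$, and $t_i$ is a diffeomorphism of $V_i$ that is the gradient of a convex function.*

*Conversely, every model whose edits have the form (4) is minimal.*

Assumption A1 allows the distributions $p_a$ to have disjoint supports, as they may when labels are functions of the image. In A2, the block $z_c$ may be large and may contain pixel noise. Assumption A3 says that some value of the concept is unaffected by the switch, and this value need not lie in the support of the data. It holds for almost every pair of affine maps $f_{i,0},f_{i,1}$. It also holds at every *attracting* or *repelling* fixed point, by which we mean that the eigenvalues all have modulus below $1$ or all have modulus above $1$. It fails if a concept is padded with a coordinate that the label does not move, so it also expresses the dimension constraint of LIC.

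The theorem has a negative reading. If two concepts interact in the generator, in the sense that $\partial_{z_i}\partial_{z_j}g\not\equiv0$, then Euclidean optimal transport returns a wrong edit for some change of one or two labels.

One may prefer to ask only that each concept, taken by itself, have minimal influence. When the concepts exhaust the latent space, this is enough. The proof is in Appendix C.

**Theorem 2** (Single edits suffice). *Assume A1–A3 with $d_c=0$, and let each rest point be attracting or repelling. If the model is 1-minimal, there is an orthogonal decomposition $\mathbb R^d=V_1\oplus\dots\oplus V_n$ with $\dim V_i=d_i$ such that*

$$
g(z)=g_1(z_1)+\dots+g_n(z_n),\qquad g_i:\mathbb R^{d_i}\to V_i .
$$

*In particular, the model is minimal.*

The two proofs use different mechanisms. For Theorem 1, the failure of Figure 1 to be a parallelogram solves a first-order differential system with zero boundary values, and therefore vanishes. For Theorem 2, the Jacobians are not known to commute. We show instead that their off-diagonal blocks carry an energy that is almost conserved along the lattice of repeated edits. Far out in that lattice the energy decays exponentially, so it must be zero.

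### 3.4 IDENTIFIABILITY GUARANTEE WITH DEPENDENT LABELS

Let $\mathcal A\subseteq\{0,1\}^n$ be the nonempty set of label vectors that occur in the data. The next result is proved in Appendix D.

**Theorem 3** (Identifying concepts of unknown dimension). *Consider two minimal models that satisfy A1–A3 with $M=\mathbb R^d$. Mark the second by hats; its block dimensions and noise laws may differ from those of the first. Suppose that $\hat p_a=p_a$ for $a\in\mathcal A$, and assume:*

- *A4 (Label separation): No label is constant on $\mathcal A$, and no two labels are equal throughout $\mathcal A$ or opposite throughout $\mathcal A$.*

*Then the following hold.*

*(i) $\hat V_i=V_i$ and $\hat T_i=T_i$ for every $i$, and $\hat p_a=p_a$ for all $2^n$ label vectors.*

*(ii) $\hat d_i=d_i$ for every $i$. The latent variables are related by $\hat z_c=h_c(z_c)$ and $\hat z_i=h_i(z_i,z_c)$, where $h_c$ and each $h_i(\cdot,z_c)$ are diffeomorphisms.*

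*(iii) If only countably many analytic diffeomorphisms of $\mathbb R^{d_i}$ commute with $\tau_i$ and preserve the law of $f_{i,0}(\epsilon_i)$, then $h_i$ does not depend on $z_c$.*

*If A4 fails, there are two such models that agree on $\mathcal A$ and differ on another label vector.*

Assumption A4 permits any dependence among the labels short of perfect pairwise correlation. The smallest set that satisfies it has $\lceil\log_2(n+1)\rceil+1$ elements. For the 37 face attributes used in LIC this number is 7, whereas the variability condition of LIC needs at least 38. The condition in (iii) excludes continuous symmetries of a concept, such as the rotations of an isotropic Gaussian that the label merely rescales.

### 3.5 ESTIMATION OF UNSEEN COMBINATIONS

Eq. (4) gives $T_{0\to a}x=x+\sum_ia_i\Delta_i(x)$. Unseen combinations can therefore be sampled without recovering $g$. Let $q_0,q_1,\dots,q_n$ be estimates of $p_0,p_{e_1},\dots,p_{e_n}$, where $e_i$ activates label $i$ only. Draw $X\sim q_0$, draw each $Y_i$ given $X$ from an optimal coupling of $q_0$ and $q_i$, and output

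$$
X_a=X+\sum_{i=1}^n a_i(Y_i-X). \tag{5}
$$

**Proposition 2** (Errors add). *Assume Eq. (4) on $\mathbb R^d$, with $L^{-1}I\preceq DT_i\preceq LI$ for all $i$. If each of the $n+1$ estimates has $W_2$ error at most $\varepsilon$, then for every $a$,*

$$
W_2(\mathrm{law}(X_a),p_a)\le\Big(L+L(1+L)\sum_i a_i\Big)\varepsilon .
$$

The proof is in Appendix E. The factor multiplying $\varepsilon$ depends neither on the dimension nor on the overlap between $p_a$ and the training data.

## 4 EXAMPLES

The following minimal models show that four hypotheses of Theorem 1 cannot be dropped. Each has two scalar concepts, standard Gaussian noise and $f_{i,0}=\mathrm{id}$.

**Rest points** Let $\Phi^s$ be the flow of $\dot y=\sin 2\pi y$. Take $g(z)=(\Phi^{z_2}(z_1),z_2)$ and $\tau_i(u)=u+1$. Then $T_1x=(x_1+1,x_2)$ and $T_2x=(\Phi^1(x_1),x_2+1)$. Every edit acts on each coordinate by an increasing function, so it is minimal. The generator is not additive, and the displacements are not orthogonal.

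**Full dimension** Take $g(z)=(z_1,z_2,z_1z_2)\in\mathbb R^3$ and $\tau_i(u)=u/2$. Every edit is the restriction of a positive diagonal matrix, so it is minimal. The concepts interact multiplicatively.

**Analyticity** Let $\tau_1=\tau_2$ be a smooth increasing diffeomorphism equal to $u/2$ for $u\le1$ and to $u-1$ for $u\ge3$. Let $g=\mathrm{id}+\nabla\psi$, where $\psi$ is a nonzero smooth function that is small in $C^2$ and compactly supported in $Q=(10,11)^2$. For $a\neq b$, the edit $T_{a\to b}$ is $g^{-1}$ followed by a translation on $Q$. On one translate of $Q$, disjoint from $Q$, it is a translation followed by $g$. Elsewhere it is coordinatewise increasing. Its Jacobian is thus symmetric positive definite everywhere, so the model is minimal, but $g$ is not additive.

**Surjectivity in part (ii)** Add a scalar $z_c$, and put $y_i=\tanh z_i$, $s=\arctan z_c$ and $r=3+y_1+y_2$. Take $g(z)=(r\cos s,\,r\sin s,\,y_1-y_2)$ and $\tau_i(u)=u/2$. Two images satisfy $|x-x'|^2\ge2|y-y'|^2$, with equality if $s=s'$. The edits keep $s$ and act on each $y_i$ by an increasing function, so they are minimal. The displacements point along $(\cos s,\sin s,\pm1)$, and each of the two families spans $\mathbb R^3$.

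## 5 LIMITATIONS, DISCUSSION, AND CONCLUSION

The results have four limitations. 1) They concern exact minimality for the Euclidean cost, and data with a density in the space where that cost is measured. 2) Assumption A3 excludes pure shifts and, more generally, switches without fixed points. For scalar concepts, our results therefore complement the theorem of LIC and do not contain it. 3) The global conclusions use analyticity, although the two local rigidity statements (Lemmas 3 and 5) need only $C^2$ maps. 4) We do not know whether 1-minimality suffices when an unlabelled block is present.

We have shown that, for invertible generators with rest points, the minimal change principle is equivalent to a geometric statement: the labels act by gradients of convex functions on orthogonal subspaces. This makes concepts of unknown dimension identifiable from binary labels, under the weakest possible condition on the observed combinations. It also shows that when concepts interact, the principle can hold only in a different metric or representation.

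## A PRELIMINARIES

We use Brenier's theorem in the following form (Brenier, 1991; Villani, 2003, Theorem 2.12). Let $p,q$ be probability measures on $\mathbb R^d$ with finite second moments.

- If $p$ has a density, the optimal coupling is unique and is induced by the gradient of a convex function.
- For any $p$, if the gradient of a differentiable convex function on $\mathbb R^d$ carries $p$ to $q$, then it induces an optimal coupling.

We also use the identity theorem: a real-analytic function on a connected open set that vanishes on a nonempty open subset vanishes identically.

**Lemma 1.** *Under A1 and A2, a minimal edit has a symmetric positive definite Jacobian at every point of $M$.*

*Proof.* Let $T=T_{a\to b}$, and take a ball on which $p_a$ has positive density. On this ball, $T$ agrees almost everywhere with the gradient of a convex function. Since $T$ is smooth, $DT$ is symmetric and positive semidefinite there. Symmetry extends to the connected set $M$ by the identity theorem. Since $DT$ is invertible everywhere, its signature is constant. $\square$

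The next lemma is Poincaré's classical nonresonance argument.

**Lemma 2.** *Under A2 and A3, an analytic function $F$ on $\mathbb R^{d_i}$ with $F\circ\tau_i=F$ is constant. Hence a $\tau_i$-invariant analytic function on $\mathbb R^d$ does not depend on $z_i$.*

*Proof.* Suppose that $F$ is not constant. Let $F_k$, with $k\ge1$, be the first nonzero homogeneous term of $F-F(z_i^*)$ at $z_i^*$. Then $F_k\circ D\tau_i(z_i^*)=F_k$. On homogeneous polynomials of degree $k$, the eigenvalues of composition with $D\tau_i(z_i^*)$ are products of $k$ eigenvalues of that matrix. This contradicts A3. For the second statement, fix the other blocks. $\square$

## B PROOF OF THEOREM 1

### B.1 THE PARALLELOGRAM LAW

**Lemma 3.** *Let $g,\tau_1,\tau_2$ be $C^2$ diffeomorphisms as in Eq. (2), with $M$ open in $\mathbb R^d$. Suppose that $\tau_1,\tau_2$ have fixed points $z_1^*,z_2^*$ and that $1$ is not an eigenvalue of $D\tau_1(z_1^*)$. If $T_1$, $T_2$, $T_1T_2$ and $T_1T_2^{-1}$ have symmetric Jacobians, then*

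$$
w(x)=T_1T_2x-T_1x-T_2x+x
$$

*vanishes near every point $x^*=g(z)$ with $z_1=z_1^*$ and $z_2=z_2^*$.*

*Proof.* **Step 1: a commutation relation.** Put $A=DT_1(x)$ and $B=DT_2(x)$. A product of two symmetric matrices is symmetric only if they commute. Since $D(T_1T_2)(x)=DT_2(T_1x)\,A$ is symmetric, it commutes with $A$. Since $D(T_1T_2^{-1})(T_2x)=AB^{-1}$ is symmetric, $B$ commutes with $A$. Hence $Dw(x)$ commutes with $A$.

Use latent coordinates $z=(u,v,s)$ centred at $g^{-1}(x^*)$, where $u,v$ are the first two blocks and $s$ collects the others. The matrix $Dg(0)$ conjugates $A(x^*)$ to $D\tau_1(z_1^*)\oplus I$. Choose a small circle around $1$ that separates it from the other eigenvalues of $A(x^*)$. For $x$ near $x^*$, let $\Pi(x)$ be the spectral projection of $A(x)$ for the eigenvalues outside this circle. By the resolvent formula, $\Pi$ is $C^1$ and commutes with $Dw$.

**Step 2: boundary values.** If $u=0$, then $T_1x=x$ and $T_1T_2x=T_2x$, so $w(x)=0$. Likewise $w(x)=0$ if $v=0$.

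**Step 3: short curves to the boundary.** Put $\tilde\Pi(z)=Dg(z)^{-1}\,\Pi(g(z))\,Dg(z)$, so that $\tilde\Pi(0)(u,v,s)=(u,0,0)$. Use the norm $\|z\|=|u|+|v|+|s|$. Choose a ball around $0$ on which $\|\tilde\Pi-\tilde\Pi(0)\|\le\frac12$ and $\Pi\circ g$ is Lipschitz, with constant $\Lambda$. Let $K=\{\|z\|\le\delta\}$ be a smaller ball with $6\delta\Lambda<1$.

Consider the $C^1$ vector field

$$
X(z)=-\tilde\Pi(z)(u,0,0)=-(u,0,0)+e(z),\qquad \|e(z)\|\le|u|/2 .
$$

For $0<h<1$ we have $\|z+hX(z)\|\le\|z\|-h|u|/2$. So along a trajectory of $X$, the right derivative of $\|z\|$ is at most $-|u|/2$. A trajectory that starts in $K$ therefore stays in $K$ and satisfies $\int_0^\infty|u|\,dt\le2\delta$. Its speed is at most $\frac32|u|$. It thus has length at most $3\delta$ and converges to a point with $u=0$.

**Step 4: integration.** Let $x(t)$ be the image of this trajectory under $g$. Its velocity lies in the range of $\Pi(x(t))$, so $(I-\Pi)\,Dw\,\dot x=0$ by Step 1. Therefore

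$$
\frac{d}{dt}\big[(I-\Pi)w\big]=-\dot\Pi\,w .
$$

Put $\mu=\max_K|w\circ g|$. Integrating and using Step 2 gives $|(I-\Pi)w|\le3\delta\Lambda\mu$ on $g(K)$.

Now repeat the argument with $Y(z)=-(I-\tilde\Pi(z))(0,v,0)$. Its trajectories converge to $\{v=0\}$, and their images have velocity in the kernel of $\Pi$. This gives $|\Pi w|\le3\delta\Lambda\mu$ on $g(K)$. Hence $\mu\le6\delta\Lambda\mu$, so $\mu=0$. $\square$

### B.2 PROOF OF PART (i)

Let $i\ne j$. The maps $T_i$, $T_j$, $T_iT_j$ and $T_iT_j^{-1}$ change at most two labels. Lemmas 1 and 3 and the identity theorem give $w\equiv0$ on $M$, that is, $\Delta_i\circ T_j=\Delta_i$. By Lemma 2,

$$
\Delta_i(g(z))=g(\tau_iz)-g(z)\quad\text{does not depend on } z_j. \tag{6}
$$

Thus $\partial_{z_j}g$ is $\tau_i$-invariant, and by Lemma 2 it does not depend on $z_i$. All mixed derivatives between distinct concepts vanish. So $g$ has the additive form in Eq. (3), which we normalize by $g_i(z_i^*,z_c)=0$.

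For orthogonality, fix all blocks except $z_i$. Let $\xi$ be a column of $\partial_{z_j}g_j(z_j,z_c)$, which does not depend on $z_i$. Differentiating Eq. (6) in $z_j$ gives $D\Delta_i(g(z))\,\xi=0$. Since $D\Delta_i$ is symmetric, the function $z_i\mapsto\langle\xi,\Delta_i(g(z))\rangle$ has zero derivative. It vanishes at $z_i^*$, hence everywhere.

This says that $z_i\mapsto\langle\xi,g_i(z_i,z_c)\rangle$ is $\tau_i$-invariant. By Lemma 2 and the normalization, it is zero. Integrating in $z_j$ from $z_j^*$ gives $\langle g_i,g_j\rangle=0$. $\square$

### B.3 PROOF OF PART (ii)

We need the flatness of the level sets of a gradient map, a fact that goes back to Hartman & Nirenberg (1959).

**Lemma 4.** *Let $\Delta:\mathbb R^d\to\mathbb R^d$ be analytic with symmetric Jacobian $H$. Suppose that the rank of $H$ is maximal at $x$, and put $K=\ker H(x)$. Then the level set of $\Delta$ through $x$ coincides near $x$ with $x+K$, and $\ker H(y)=K$ for $y\in x+K$ near $x$. Moreover, $\Delta$ is constant on all of $x+K$.*

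*Proof.* The rank is constant near $x$. By the constant rank theorem, $\Delta$ maps a neighbourhood of $x$ onto a submanifold $\Sigma$, and the level set in that neighbourhood is a connected submanifold with tangent spaces $\ker H(y)$. On this level set, symmetry gives

$$
\ker H(y)=(\operatorname{range}H(y))^\perp=(T_{\Delta(x)}\Sigma)^\perp=K .
$$

So the level set is an open subset of $x+K$. The last claim follows from the identity theorem on $x+K$. $\square$

Now let $M=\mathbb R^d$ and put $H_i=D\Delta_i$. The set $\Omega$ on which every $H_i$ has maximal rank is open and dense. Fix $i\neq j$.

**Step 1: $\Delta_i$ is constant along the lines of edit $j$.** Let $x=g(z)\in\Omega$. By Eq. (6) and Lemma 4, the point $g(z)$ stays in $x+\ker H_i(x)$ when $z_j$ varies slightly. By the identity theorem, it stays there for all values of $z_j$. In particular, $\Delta_j(x)\in\ker H_i(x)$. Lemma 4 now gives

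$$
\Delta_i\big(x+t\Delta_j(x)\big)=\Delta_i(x)\qquad\text{for all }t\in\mathbb R. \tag{7}
$$

By continuity, this holds for all $x\in\mathbb R^d$.

**Step 2: orthogonality at one point.** Differentiating Eq. (7) in $x$ gives

$$
H_i\big(x+t\Delta_j(x)\big)\,\big(I+tH_j(x)\big)=H_i(x).
$$

If $H_j(x)\xi=\lambda\xi$ with $\lambda\ne0$, the choice $t=-1/\lambda$ yields $H_i(x)\xi=0$. Such eigenvectors span the range of $H_j(x)$. Hence $H_i(x)H_j(x)=0$, and by transposition $H_j(x)H_i(x)=0$.

**Step 3: orthogonality across points.** Fix $x\in\Omega$ and put $K=\ker H_i(x)$. Let $y\in x+K$ be close to $x$, so that $y\in\Omega$. By Lemma 4, the range of $H_i(y)$ is $K^\perp$, so $K^\perp\subseteq\ker H_j(y)$ by Step 2. Lemma 4, applied to $\Delta_j$ at $y$, shows that $\Delta_j$ is constant on $y+K^\perp$.

These affine spaces cover a neighbourhood of $x$. Hence $H_j$ annihilates $K^\perp$ on that neighbourhood, and then on $\mathbb R^d$ by the identity theorem. We have shown that

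$$
\operatorname{range}H_i(x)\perp\operatorname{range}H_j(x')
$$

for all $x\in\Omega$ and all $x'$. By continuity, this holds for all $x$ as well.

**Step 4: conclusion.** Let $V_i$ be the span of the ranges of all the matrices $H_i(x)$. These spaces are mutually orthogonal. By symmetry $H_i$ annihilates $V_i^\perp$, so $\Delta_i=\Delta_i\circ P_i$. The map $\Delta_i$ has a zero, and its derivative takes values in $V_i$. Its values therefore lie in $V_i$, and they span $V_i$ by the definition of that space.

This gives Eq. (4) with $t_i=T_i|_{V_i}$. The map $t_i$ is a diffeomorphism because $T_i$ is. It has a symmetric positive definite Jacobian, so it is the gradient of a convex function.

For the converse, $t_i^{-1}$ is also the gradient of a convex function. So is $T_{a\to b}$, which is the orthogonal direct sum of the maps $t_i^{\,b_i-a_i}$ and an identity map. By Brenier's theorem it is minimal. $\square$

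## C PROOF OF THEOREM 2

**Lemma 5.** *Let $d_c=0$. Let $g$ and $\tau_1,\dots,\tau_n$ be local $C^2$ diffeomorphisms that fix the origin, and let the origin be attracting for each $\tau_i$ in its block. Suppose that every $T_i=g\circ\tau_i\circ g^{-1}$ has a symmetric positive definite Jacobian near $0$. Then the spaces $V_i=Dg(0)\,\mathbb R^{d_i}$ are mutually orthogonal, and $P_jT_ix=P_jx$ near $0$ whenever $i\ne j$.*

*Proof.* The symmetric matrix $DT_i(0)$ is the identity on $\bigoplus_{j\ne i}V_j$ and has eigenvalues in $(0,1)$ on $V_i$. So the spaces $V_i$ are mutually orthogonal.

Identify $\mathbb R^{d_i}$ with $V_i$, so that $Dg(0)=I$. Fix $\theta<1$ such that $|\tau_i(z_i)|\le\theta|z_i|$ near $0$ for every $i$. For small $\delta$, each $T_i$ maps the set $U_\delta=g(\{\max_i|z_i|<\delta\})$ into itself. We argue by induction on $n$. There is nothing more to prove for $n=1$.

**Step 1: the faces are flat.** Let $N_k=U_\delta\cap g(\{z_k=0\})$. For $x=g(z)\in N_k$, put $E(x)=Dg(z)\,\mathbb R^{d_k}$. The symmetric matrix $DT_k(x)$ is the identity on the tangent space of $N_k$ and has eigenvalues in $(0,1)$ on $E(x)$. So $E(x)$ is the normal space of $N_k$.

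Let $j\ne k$ and $B=DT_j(x)$. By the chain rule, $B$ maps $E(x)$ onto $E(T_jx)$, and it maps the tangent space of $N_k$ at $x$ onto the tangent space at $T_jx$. Therefore

$$
\langle B^2\xi,\zeta\rangle=\langle B\xi,B\zeta\rangle=0\qquad\text{for }\xi\in E(x),\ \zeta\perp E(x).
$$

Thus $B^2$ preserves $E(x)$. The positive definite matrix $B$ is a polynomial in $B^2$, so it preserves $E(x)$ too. Hence $E(T_jx)=E(x)$.

Iterating $\prod_{j\ne k}T_j$ drives $x$ to $0$, so $E(x)=V_k$ by continuity. It follows that $N_k$ is an open subset of $V_k^\perp$, and that on $N_k$ every Jacobian $DT_j$ preserves $V_k$ and $V_k^\perp$.

The restrictions of the maps $T_j$, $j\ne k$, to $N_k$ satisfy the hypotheses of the lemma with $n-1$ concepts. Apply the induction hypothesis to them and use symmetry of the Jacobians. After shrinking $\delta$, we obtain:

$$
\text{on every face }N_k,\text{ every }DT_j\text{ is block diagonal for }V_1\oplus\dots\oplus V_n. \tag{8}
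$$

For $j=k$, this holds because $DT_k$ is the identity on $V_k^\perp$ along $N_k$.

**Step 2: the off-diagonal equations.** It suffices to treat the pair $(1,2)$. Put $V_0=\bigoplus_{k\ge3}V_k$. Let $R(x)$ and $S(x)$ be the parts of $DT_1(x)$ and $DT_2(x)$ that lie off the block diagonal for $V_0\oplus V_1\oplus V_2$. Write $R'=R(T_2x)$ and $S'=S(T_1x)$.

Since the edits commute,

$$
DT_1(T_2x)\,DT_2(x)=DT_2(T_1x)\,DT_1(x).
$$

On $U_\delta$, the Jacobians differ from $A_0=DT_1(0)$ and $B_0=DT_2(0)$ by $O(\delta)$. A product of block diagonal matrices has no off-diagonal part. Taking off-diagonal parts therefore gives

$$
A_0S+R'B_0-B_0R-S'A_0=O(\delta)\,\big(|R|+|S|+|R'|+|S'|\big). \tag{9}
$$

Choose an orthonormal basis, adapted to the three blocks, that diagonalizes $A_0$ and $B_0$. Take a pair of basis vectors $(p,q)$ from $V_1\times V_2$, $V_1\times V_0$ or $V_0\times V_2$. In each case $B_0p=p$ and $A_0q=q$. Write $A_0p=\alpha p$ and $B_0q=\beta q$. Then $0<\alpha,\beta\le1$ and $\alpha\beta<1$.

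Let $r,s,r',s'$ be the $(p,q)$ entries of the symmetric matrices $R,S,R',S'$. If the error term is omitted, the $(p,q)$ and $(q,p)$ entries of Eq. (9) read

$$
r-\alpha s=\beta r'-s',\qquad \beta r-s=r'-\alpha s' .
$$

Their solution is

$$
\begin{pmatrix}r\\ s\end{pmatrix}
=\frac1{1-\alpha\beta}
\begin{pmatrix}\beta-\alpha&-(1-\alpha^2)\\ -(1-\beta^2)&\alpha-\beta\end{pmatrix}
\begin{pmatrix}r'\\ s'\end{pmatrix}. \tag{10}
$$

**Step 3: an almost conserved energy.** Fix a small $\kappa>0$. There are three cases.

- If $\alpha,\beta<1$, the map (10) preserves the positive form $(1-\beta^2)r^2+(1-\alpha^2)s^2$. Indeed, the cross terms cancel, and $(\beta-\alpha)^2+(1-\alpha^2)(1-\beta^2)=(1-\alpha\beta)^2$.
- If $\beta=1$, then $r=r'-(1+\alpha)s'$ and $s=-s'$. The norm $(\kappa^2r^2+s^2)^{1/2}$ grows by a factor of at most $1+2\kappa$.
- If $\alpha=1$, then $r=-r'$ and $s=s'-(1+\beta)r'$. The same bound holds for $(r^2+\kappa^2s^2)^{1/2}$.

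None of these forms has a term in $rs$. Their sum over all pairs $(p,q)$ therefore has the form $\|R\|_{(1)}^2+\|S\|_{(2)}^2$ for two Euclidean norms. Let $\rho$ be the square root of this sum, and let $\rho'$ be the same quantity for $R',S'$. Restoring the error in Eq. (9) gives

$$
\rho\le(1+2\kappa)\rho'+C_\kappa\delta\,(\rho+\rho').
$$

Fix $\gamma>1$ with $\gamma\theta<1$. Choosing first $\kappa$ and then $\delta$ small enough, we obtain for all $x\in U_\delta$

$$
\mathcal E(x):=\|R(x)\|_{(1)}^2+\|S(x)\|_{(2)}^2\le\gamma\big(\|R(T_2x)\|_{(1)}^2+\|S(T_1x)\|_{(2)}^2\big). \tag{11}
$$

**Step 4: summation over the lattice.** Fix $x\in U_\delta$ and put

$$
\mathcal E_m=\sum_{k+l=m,\ k,l\ge0}\mathcal E(T_1^kT_2^lx).
$$

Sum Eq. (11) over these points. On the right-hand side, each lattice point with $k+l=m+1$ contributes its $R$ term at most once and its $S$ term at most once. Hence $\mathcal E_m\le\gamma\,\mathcal E_{m+1}$.

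The matrices $R$ and $S$ are Lipschitz, and by Eq. (8) they vanish on $N_1\cup N_2$. So $\mathcal E(g(z))\le C\min(|z_1|,|z_2|)^2$. Since $\max(k,l)\ge m/2$, each term of $\mathcal E_m$ is at most $C\delta^2\theta^m$. Consequently

$$
\mathcal E(x)\le\gamma^m\mathcal E_m\le C\delta^2(m+1)(\gamma\theta)^m\longrightarrow0 .
$$

Thus $R=0$ on $U_\delta$. On a small ball around $0$, the function $P_2T_1$ is therefore constant in the directions of $V_2^\perp$, so $P_2T_1x=P_2T_1(P_2x)$. The point $P_2x$ lies in $N_1$ and is fixed by $T_1$. Hence $P_2T_1x=P_2x$. $\square$

*Proof of Theorem 2.* Exchange the two values of a label where necessary, so that all rest points are attracting. Translate the joint rest point and its image to the origin. Lemmas 1 and 5 give $P_jT_i=P_j$ near that point for $i\ne j$, and the identity theorem extends this to $M$.

So $P_jg$ is $\tau_i$-invariant for every $i\ne j$. By Lemma 2 it is a function $g_j(z_j)$, and $g=\sum_jg_j$.

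Each $p_a$ is now a product of measures $\mu_{i,a_i}$ on the orthogonal spaces $V_i$. Both $W_2^2(p_a,p_b)$ and the cost of $T_{a\to b}$ are sums over the indices with $a_i\ne b_i$. By 1-minimality, the two sums agree term by term. $\square$

## D PROOF OF THEOREM 3

Fix $a^0\in\mathcal A$, and put $I(a)=\{i:a_i\ne a_i^0\}$. Call $\{a\in\mathcal A:i\in I(a)\}$ the *pattern* of label $i$. Assumption A4 says exactly that the $n$ patterns are nonempty and distinct. Patterns are subsets of $\mathcal A\setminus\{a^0\}$, so A4 forces $2^{|\mathcal A|-1}\ge n+1$. Using the binary expansions of $1,\dots,n$ as patterns attains $|\mathcal A|=\lceil\log_2(n+1)\rceil+1$.

*Part (i).* For $a\in\mathcal A$, uniqueness in Brenier's theorem gives $T_{a^0\to a}=\hat T_{a^0\to a}$ on an open set, and hence on $\mathbb R^d$. Let $V(a)$ be the span of the displacements of this common map.

The values of $t_i^{\pm1}-\mathrm{id}$ span $V_i$ and include $0$. So Theorem 1 gives

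$$
V(a)=\bigoplus_{i\in I(a)}V_i=\bigoplus_{i\in I(a)}\hat V_i .
$$

Because the patterns are nonempty and distinct,

$$
V_i=\bigcap_{a:\ i\in I(a)}V(a)\ \cap\bigcap_{a:\ i\notin I(a)}V(a)^\perp=\hat V_i .
$$

For any $a$ with $i\in I(a)$, the restriction of $P_iT_{a^0\to a}$ to $V_i$ is $t_i^{\,a_i-a_i^0}$. Hence $\hat t_i=t_i$ and $\hat T_i=T_i$. Every $p_b$ is the image of $p_{a^0}$ under $T_{a^0\to b}$, so $\hat p_b=p_b$.

*Part (ii).* Put $h=\hat g^{-1}\circ g$. By part (i), $h\circ\tau_i=\hat\tau_i\circ h$. So $h_c$, and $h_j$ for $j\ne i$, are $\tau_i$-invariant. Lemma 2 gives $h_c=h_c(z_c)$ and $h_i=h_i(z_i,z_c)$.

The same argument applies to $k=h^{-1}$. Then $k_c$ is a smooth inverse of $h_c$, and $k_i(\cdot,h_c(z_c))$ is a smooth inverse of $h_i(\cdot,z_c)$. In particular, the dimensions agree.

*Part (iii).* Work under the label vector $0$, and let $\nu$ and $\hat\nu$ be the laws of $z_i$ and $\hat z_i$. The variable $\hat z_i$ is independent of $\hat z_c$, hence of $z_c$. The variable $z_i$ is also independent of $z_c$. So $h_i(\cdot,s)$ carries $\nu$ to $\hat\nu$ for almost every value $s$ of $z_c$. By A1 and continuity, this holds for every $s$ in some ball.

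Fix $s_0$ in that ball. For $s$ in the ball, the diffeomorphism $\sigma_s=h_i(\cdot,s_0)^{-1}\circ h_i(\cdot,s)$ preserves $\nu$ and commutes with $\tau_i$. For each $z_i$, the continuous function $s\mapsto\sigma_s(z_i)$ thus takes countably many values, so it is constant. Hence $h_i$ does not depend on $s$ in the ball, and by the identity theorem it does not depend on $s$ at all.

*Necessity of A4.* Take $g=\mathrm{id}$ on $\mathbb R^n$ with standard Gaussian noise. Put $z_i=\epsilon_i$ if $a_i=a_i^0$, and $z_i=2\epsilon_i$ otherwise. If label $i$ has an empty pattern, replace its factor $2$ by $3$. If labels $i$ and $j$ have the same pattern, let $\hat g$ exchange coordinates $i$ and $j$. In either case both models are minimal, satisfy A1–A3 and agree on $\mathcal A$. They differ on the vector obtained from $a^0$ by changing entry $i$. $\square$

## E PROOFS OF THE PROPOSITIONS

*Proof of Proposition 1.* We use a measure-preserving flow, as is usual in counterexamples for nonlinear ICA (Hyvärinen & Pajunen, 1999; Buchholz et al., 2022). The latent density under label $a$ is $q(z)\prod_jr_j(z_j)^{a_j}$. Here $q$ is the density under label $0$, and each likelihood ratio $r_j$ is analytic and nonconstant.

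Choose a point $z$ with $\nabla r_j(z)\ne0$ for all $j$, and a point $z'\neq z$ that differs from it only in block 2. Since $d_1\ge2$, there is a nonzero vector $v$ in block 1 orthogonal to $\nabla r_1(z)$.

Put $m=d-1-n\ge1$. Choose polynomials $k_1,\dots,k_m$ whose gradients at $z$ complete $\nabla r_1(z),\dots,\nabla r_n(z)$ to a basis of $v^\perp$. We may also require that $k_1$ be proper and that $\nabla k_1(z')=0$. To achieve this, take a polynomial of degree at most three with the two prescribed gradients and add $|\cdot-z|^2\,|\cdot-z'|^2$.

Define an analytic vector field $\xi$ by

$$
q\,\langle\xi,\zeta\rangle=\det(\nabla r_1,\dots,\nabla r_n,\nabla k_1,\dots,\nabla k_m,\zeta)\qquad\text{for all }\zeta\in\mathbb R^d .
$$

The form $dr_1\wedge\dots\wedge dr_n\wedge dk_1\wedge\dots\wedge dk_m$ is closed, so $\operatorname{div}(q\xi)=0$. The flow $h^t$ of $\xi$ preserves every $r_j$. It also preserves $k_1$, so it exists for all times. Hence $h^t$ is an analytic diffeomorphism that preserves the latent law under every label.

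Finally, $\xi(z)$ is a nonzero multiple of $v$, while $\xi(z')=0$. So $h_1^t(z)\ne z_1=h^t_1(z')$ for small $t\ne0$. $\square$

*Proof of Proposition 2.* The first step is a known stability estimate for transport maps (see Balakrishnan & Manole, 2025), which we prove for completeness. Write $T_i=\nabla\varphi$, let $\varphi^*$ be the convex conjugate, and put

$$
\mathcal B(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle .
$$

This is the Bregman divergence of $\varphi^*$ between $y$ and $T_ix$, so

$$
\frac{|y-T_ix|^2}{2L}\le\mathcal B(x,y)\le\frac L2|y-T_ix|^2 .
$$

It differs from $\frac12|x-y|^2$ by a function of $x$ plus a function of $y$. Therefore $(X,Y_i)$ minimizes $\mathbb E\,\mathcal B$ among the couplings of $q_0$ and $q_i$.

For a competitor, take $U\sim p_0$. Couple $X'\sim q_0$ optimally with $U$, and couple $Y'\sim q_i$ optimally with $T_iU$. Then $\|Y'-T_iX'\|_{L^2}\le(1+L)\varepsilon$. Comparing the two couplings gives

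$$
\|Y_i-T_iX\|_{L^2}\le L(1+L)\varepsilon .
$$

By Eqs. (4) and (5), $X_a-T_{0\to a}X=\sum_ia_i(Y_i-T_iX)$. By Eq. (4), the map $T_{0\to a}$ is $L$-Lipschitz, so the law of $T_{0\to a}X$ is within $L\varepsilon$ of $p_a$. The triangle inequality completes the proof. $\square$
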